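# UNIT STEPS WITHOUT SUPERLINEAR CONVERGENCE IN THE PROXIMAL-BASED GLOBALIZATION OF THE JOSEPHY-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

We study the linesearch method by which Solodov and Svaiter globalized the Josephy-Newton iteration for monotone variational inequalities, with the regularization rule of their local analysis. They left open whether the unit stepsize is eventually accepted, and expected superlinear convergence to follow. Assuming a locally Lipschitz Jacobian and a local error bound, we prove that the unit stepsize is accepted but that superlinear convergence can fail. At a unique nondegenerate solution we compute the worst-case local convergence factor exactly, in terms of the error tolerance and an angle of the feasible set. On second-order and semidefinite cones, at a unique strictly complementary solution with nonzero primal and dual parts, this factor is as large as possible, and convergence is only linear from a set of starting points of density one. On a polyhedron of dimension at least three, convergence is R-superlinear for all problems with a positive definite Jacobian at the solution if, and only if, no dihedral angle is obtuse. A suitably vanishing tolerance restores superlinear convergence on every closed convex set, even at nonisolated solutions.

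KEY WORDS: Variational inequality, Josephy-Newton method, hybrid proximal method, rate of convergence, maximal angle of a cone

## 1 INTRODUCTION

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$. The variational inequality VIP$(F,C)$ asks for a point $x$ with

$$x\in C,\qquad \langle F(x),u-x\rangle\ge 0\quad\text{for all } u\in C .$$

Our standing assumptions are that $F$ is monotone and continuously differentiable, that $C$ has more than one point, and that the solution set $S$ is nonempty. The solutions are the zeros of the natural residual $r(x)=x-P_C(x-F(x))$.

The Josephy-Newton method [9] converges fast near a regular solution, but needs a safeguard elsewhere. Safeguards based on merit functions are surveyed in [6]. Another approach, developed in [12, 13, 14], treats the regularized Newton point as an inexact proximal point and follows it by a projection which decreases the distance to every solution. The global complexity of a related scheme is analyzed in [11].

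In [15], Solodov and Svaiter proposed a linesearch which adjusts the trial point, the proximal parameter and the error tolerance together. Their method converges under the standing assumptions alone. To obtain a superlinear rate, they added a second test with its own update. They left open whether the original method accepts the unit stepsize near a solution, remarking that this would imply superlinear convergence. They also asked for a single linesearch rule that is both globally and superlinearly convergent, and for fast convergence to nonisolated solutions.

In this paper we determine how far the local analysis of the original method can be improved. We use the proximal parameters $\lambda_k=\tilde\lambda\|r(x^k)\|^{-s}$, $s\in(0,1)$, as in [15, Section 3], and assume a locally Lipschitz Jacobian and a local error bound. Section 2 shows that the unit stepsize is eventually accepted. The distance to $S$ then decreases with asymptotic ratio at most $\sigma^2/(2-\sigma^2)$, where $\sigma\in(0,1)$ is the tolerance of the unit step.

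This linear bound is sharp. In Section 3 we consider a unique nondegenerate solution lying on a face of positive dimension. We prove that the worst-case local convergence factor is exactly

$$\rho(\chi)=\frac{\chi\,\sigma^2}{\chi+1-\sigma^2},\qquad \chi=\max\{0,-\cos\phi\},\tag{1}$$

where $\phi$ is the largest angle between two tangent directions of $C$ orthogonal to that face. The Jacobian of $F$ does not appear. If $C$ is semialgebraic, individual sequences have rates arbitrarily close to (1). The value $\rho(1)=\sigma^2/(2-\sigma^2)$ is attained on second-order and semidefinite cones. On every pointed nonpolyhedral cone, it is the supremum of the factor over the mappings $F(x)=x-a$.

Section 4 treats polyhedra of dimension at least three. There the method is R-superlinear for all problems with a positive definite Jacobian at the solution, degenerate or not, precisely when no dihedral angle is obtuse. So the expectation of [15] is correct, in the R-sense, for nonlinear complementarity problems and false for their conic analogues.

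We know of no earlier analysis of the local rate of the unmodified method. For $\chi=1$, the mechanism behind (1) is the classical zigzag of steepest descent [1], here produced by the constraints. Maximal angles of cones were studied by Iusem and Seeger [8]. The geometry in Section 4 goes back to Coxeter [3] and to the isotone projection cones of Isac and Németh [7].

Our estimates also show that a vanishing tolerance settles the other two requests of [15]. This is a by-product. Superlinear convergence to nonisolated solutions under error bounds is known for other Newton-type methods; see [4, 16] and the recent work of Lee and Wright [10].

We write $P_C$ for the Euclidean projection onto $C$, $N_C$ for the normal cone mapping, and ri for the relative interior. Convergence to $\bar x$ is R-superlinear if $\|x^k-\bar x\|^{1/k}\to0$, which includes finite termination. It has Q-order $1+\beta$ if $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{1+\beta})$. Throughout, $\beta=\min\{s,1-s\}$.

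## 2 ACCEPTANCE OF THE UNIT STEPSIZE

We first recall the method of [15], with the proximal parameters specified above.

**Algorithm 1.** *Fix $\tilde\lambda>0$, $s,\gamma,\theta\in(0,1)$ and $x^0\in C$. Given $x=x^k$, proceed as follows.*

**1. Termination.** *Stop if $r(x)=0$.*

**2. Newton point.** *Put $\lambda=\tilde\lambda\|r(x)\|^{-s}$ and compute the solution $z$ of*

$$0\in\lambda F(x)+(\lambda F'(x)+I)(z-x)+N_C(z).\tag{2}$$

**3. Linesearch.** *For $t\in(0,1]$ put $y=x+t(z-x)$, $c=t\lambda$, $\sigma=1-t\theta$, $\delta=1-\sigma^2$, and*

$$q=P_C(x-c\delta F(y)),\qquad v=\frac{x-q}{c\delta},\qquad \varepsilon=\langle F(y)-v,y-q\rangle .$$

*Take the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which*

$$\|cv+y-x\|^2+2c\varepsilon\le\sigma^2(\|cv\|^2+\|y-x\|^2).\tag{3}$$

**4. Projection.** *Set $x^{k+1}=x^+=P_C\big(x-\|v\|^{-2}(\langle v,x-y\rangle-\varepsilon)\,v\big)$.*

The test in [15] also requires $v$ to belong to the $\varepsilon$-enlargement of $F+N_C$ at $y$. This holds for every $t$, by the first half of the proof of [15, Proposition 2.2].

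**Algorithm 2.** *Proceed as in Algorithm 1, but replace $\theta$ at iteration $k$ by*

$$\theta_k=\max\{\theta,\,1-\|r(x^k)\|^{\beta/2}\}.$$

The following lemma puts the iteration in a convenient form. It also extends the global convergence theorem of [15] to Algorithm 2.

**Lemma 2.1.** *Let $p=x-q$ and $h=\langle p,x-y\rangle-c\delta\varepsilon$. Then $\varepsilon\ge0$, and the test (3) and the update are, respectively,*

$$\|p\|^2+\delta^2\|y-x\|^2\le 2h,\qquad x^+=P_C(x-\tau p),\quad \tau=h/\|p\|^2 .\tag{4}$$

*Both algorithms are well defined, converge to a solution, and satisfy*

$$\|x^+-u\|^2\le\|x-u\|^2-\delta^2\|y-x\|^2\quad\text{for all }u\in S.\tag{5}$$

*Proof.* We have $p-c\delta F(y)\in N_C(q)$, so $c\delta\varepsilon=\langle p-c\delta F(y),q-y\rangle\ge0$ and

$$h=\|p\|^2+c\delta\langle F(y),q-y\rangle .$$

Substituting $cv=p/\delta$ gives (4). Since $x\notin S$, we have $z\ne x$. Hence an accepted step has $0<h\le\langle p,x-y\rangle$ and $p\ne0$. For $u\in S$, monotonicity yields

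$$\langle p,x-u\rangle\ge\|p\|^2+c\delta\langle F(y),q-u\rangle=h+c\delta\langle F(y),y-u\rangle\ge h .$$

Thus $\|x^+-u\|^2\le\|x-u\|^2-h^2/\|p\|^2$. The test gives $h\ge\delta\|p\|\|y-x\|$, and (5) follows.

Completing the square in $p$, we obtain

$$2h-\|p\|^2\ge2c\delta\langle F(y),x-y\rangle-c^2\delta^2\|F(y)\|^2 .$$

Therefore $t$ passes the test whenever

$$2\lambda\langle F(y),x-z\rangle\ge\delta\,(\lambda^2\|F(y)\|^2+\|x-z\|^2).\tag{6}$$

By (2), $\lambda\langle F(x),x-z\rangle\ge\|x-z\|^2$. Also $t\theta\le\delta\le2t$. So (6) holds for small $t$.

The iterates are bounded by (5). Suppose that $\|r(x^k)\|$ stays away from zero. Then $\lambda$ stays in a compact subset of $(0,\infty)$, and $\|x-z\|\le\lambda\|F(x)\|$ is bounded. Moreover, $\|x-z\|$ stays away from zero, since otherwise (2) would give an accumulation point in $S$. By uniform continuity of $F$ on bounded sets, (6) holds for all $t$ below a threshold independent of $k$. Then $\delta\|y-x\|$ stays away from zero, contradicting (5). Hence some accumulation point is a solution, and by (5) it is the limit. ∎

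From now on, all quantities refer to $t=1$. Thus $y=z$, $c=\lambda$, and in Algorithm 1 the numbers $\sigma=1-\theta$ and $\delta=1-\sigma^2$ are constants. Put

$$d=x-z,\qquad e=\lambda\big(F(z)-F(x)-F'(x)(z-x)\big),\qquad E=\lambda\delta\varepsilon .$$

By the definitions of $z$ and $q$,

$$\nu_z:=d+e-\lambda F(z)\in N_C(z),\qquad \nu_q:=p-\delta\lambda F(z)\in N_C(q).\tag{7}$$

Consequently $h=\langle p,d\rangle-E$, where

$$0\le E=\langle\nu_q,q-z\rangle\le\langle\nu_q-\delta\nu_z,q-z\rangle=\langle p-\delta(d+e),d-p\rangle .\tag{8}$$

**Proposition 2.2.** *If $\|e\|\le\sigma\|d\|$, then the unit stepsize is accepted, and*

$$\tfrac12\delta^2\|d\|\le\|p\|\le2\|d\|,\tag{9}$$

$$\|x^+-z\|\le\|d-\tau p\|\le\frac{\sigma^2}{2-\sigma^2}\,\|d\|+\|e\| .\tag{10}$$

*Proof.* By (8), $h\ge\|p\|^2+\delta\langle d+e,d-p\rangle$. Completing the square in $p$ gives

$$2h-\|p\|^2-\delta^2\|d\|^2\ge\delta\big[\sigma^2(\|d+e\|^2+\|d\|^2)-\|e\|^2\big]\ge0 .$$

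So the test in (4) holds. Together with $h\le\|p\|\|d\|$, it implies (9). The first inequality in (10) holds because $z\in C$.

Relation (8) says that $(p,\sqrt E)\in\Re^{n+1}$ lies in the ball with center $\frac12((1+\delta)d+\delta e,0)$ and radius $\frac12\|(1-\delta)d-\delta e\|$. The line spanned by $(p,\sqrt E)$ therefore meets this ball, and its distance $D$ from $(d,0)$ satisfies

$$D\le\frac{\|(1-\delta)d-\delta e\|+\delta\|e\|}{1+\delta}\le\frac{1-\delta}{1+\delta}\|d\|+\|e\| .$$

On the other hand,

$$D^2=\|d\|^2-\frac{(h+E)^2}{\|p\|^2+E},\qquad \|d-\tau p\|^2=\|d\|^2-\frac{(h+E)^2-E^2}{\|p\|^2}.$$

Hence $\|d-\tau p\|\le D$ provided that $(h+E)^2\ge E(\|p\|^2+E)$. This is true because $h\ge\|p\|^2/2$. ∎

We shall use the following assumption at a point $\bar x\in S$.

**(A1)** *$F'$ is Lipschitz continuous near $\bar x$, and $\operatorname{dist}(x,S)\le M\|r(x)\|$ for some $M$ and all $x\in C$ near $\bar x$.*

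If $F'(\bar x)$ is positive definite, as assumed in [15, Section 3], then $S=\{\bar x\}$ and the error bound in (A1) holds [6].

**Lemma 2.3.** *Assume (A1). Let $x\in C\setminus S$ tend to $\bar x$, and put $\Delta=\operatorname{dist}(x,S)$. Then $\lambda\Delta^s$ stays in a compact subset of $(0,\infty)$, and*

$$\|e\|=O(\Delta^{2-s}),\qquad \operatorname{dist}(z,S)=O(\Delta^{1+s}),\qquad \|d\|=\Delta+O(\Delta^{1+\beta}).\tag{11}$$

*Proof.* The claim about $\lambda$ follows from (A1) and the local Lipschitz continuity of $r$.

Let $u=P_S(x)$. The operator of $z$ in (2) is strongly monotone with modulus one. Its value at $u$ contains

$$u-x-\lambda\big(F(u)-F(x)-F'(x)(u-x)\big)=O(\Delta).$$

Hence $z-u$ and $d$ are $O(\Delta)$, and $e=O(\lambda\Delta^2)$.

By (7), $(d+e)/\lambda\in F(z)+N_C(z)$. So $\|r(z)\|\le\|d+e\|/\lambda=O(\Delta^{1+s})$, and (A1) gives the second estimate. In particular, $\|d\|\ge\Delta-O(\Delta^{1+s})$. Finally, monotonicity gives $\langle d+e,z-u\rangle\ge0$, whence $\Delta^2=\|d+z-u\|^2\ge\|d\|^2-\|e\|^2$. ∎

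**Theorem 2.4.** *Let $\{x^k\}$ be an infinite sequence generated by either algorithm, and let its limit $\bar x$ satisfy (A1). Then the unit stepsize is accepted for all large $k$. For Algorithm 1,*

$$\limsup_{k\to\infty}\frac{\operatorname{dist}(x^{k+1},S)}{\operatorname{dist}(x^k,S)}\le\frac{\sigma^2}{2-\sigma^2}.$$

*For Algorithm 2, the convergence has Q-order $1+\beta$.*

*Proof.* By (11), $\|e\|/\|d\|=O(\Delta^\beta)$. The tolerance $\sigma$ is constant in Algorithm 1 and of exact order $\Delta^{\beta/2}$ in Algorithm 2. So Proposition 2.2 eventually applies, and

$$\operatorname{dist}(x^+,S)\le\frac{\sigma^2}{2-\sigma^2}\,\Delta+O(\Delta^{1+\beta}).$$

It remains to note that (5) implies $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,S)$. ∎

## 3 THE EXACT RATE AT A NONDEGENERATE SOLUTION

The rest of the paper concerns Algorithm 1, with arbitrary fixed parameters. Suppose that $S=\{\bar x\}$. Let $\Phi(x)=x^+$ be the iteration map, with $\Phi(\bar x)=\bar x$, and define

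$$\varphi_m=\limsup_{C\ni x\to\bar x}\frac{\|\Phi^m(x)-\bar x\|}{\|x-\bar x\|},\qquad R=\lim_{m\to\infty}\varphi_m^{1/m}.$$

The limit exists because $\varphi_{m+l}\le\varphi_m\varphi_l\le1$. We call $R$ the *worst-case local convergence factor*. Every generated sequence satisfies $\limsup_k\|x^k-\bar x\|^{1/k}\le R$. Under (A1), relations (10) and (11) give $R\le\sigma^2/(2-\sigma^2)$.

Let $T$ be the tangent cone of $C$ at $\bar x$. In local arguments we translate $\bar x$ to the origin. Suppose that $\Phi(x)=\Psi(x)+o(\|x\|)$ for a continuous, positively homogeneous map $\Psi:T\to T$. By induction, $\Phi^m(x)=\Psi^m(x)+o(\|x\|)$. Since feasible directions are dense in $T$,

$$\varphi_m=\max\{\|\Psi^m(u)\| : u\in T,\ \|u\|=1\}.\tag{12}$$

Put $g=F(\bar x)$ and $G=\{u\in C:\langle g,u-\bar x\rangle=0\}$. We call $\bar x$ *nondegenerate* if the following holds.

**(A2)** *$\bar x\in\operatorname{ri}G$, and $\langle g,u-\bar x\rangle\ge\kappa_0\operatorname{dist}(u,G)^2$ for some $\kappa_0>0$ and all $u\in C$ near $\bar x$.*

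For a polyhedron, this is the strict complementarity condition $-g\in\operatorname{ri}N_C(\bar x)$.

Let $L$ be the span of $G-\bar x$. Write $u=u_L+u_N$ with $u_L\in L$ and $u_N\in L^\perp$. Under (A2) we have $T=L+K$, where $K=T\cap L^\perp$. The number $\chi$ in (1) is

$$\chi=\max\{-\langle u,u'\rangle : u,u'\in K,\ \|u\|,\|u'\|\le1\}=\max\{\|P_K(-u)\| : u\in K,\ \|u\|\le1\}.$$

**Lemma 3.1.** *Assume $S=\{0\}$, (A1) and (A2). Then $\Phi(x)=\Psi(x)+o(\|x\|)$, where $\Psi(0)=0$ and*

$$\Psi(x)=(1-\delta)\,\frac{\delta\|x_L\|^2P_K(-x_N)+\|x_N\|^2x_L}{\|x_N\|^2+\delta^2\|x_L\|^2}.\tag{13}$$

*If $C$ is semialgebraic, the remainder is $O(\|x\|^{1+\mu})$ for some $\mu>0$.*

*Proof.* Here $\Delta=\|x\|$. By (9) and (11), we have $z=O(\Delta^{1+s})$, $p,q=O(\Delta)$ and $\lambda F(z)=\lambda g+O(\Delta)$. Thus $\nu_z+\lambda g$ and $\nu_q+\delta\lambda g$ are $O(\Delta)$.

The set $G$ contains a ball of $L$ about the origin, of some radius $\varrho>0$. Testing the normal vectors (7) against this ball gives

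$$\varrho\|(\nu_q)_L\|+\delta\lambda\langle g,q\rangle\le\langle\nu_q+\delta\lambda g,q\rangle=O(\Delta^2),$$

$$\varrho\|(\nu_z)_L\|+\lambda\langle g,z\rangle\le\langle\nu_z+\lambda g,z\rangle=O(\Delta^2).$$

All terms on the left are nonnegative. Using (A2), we conclude that

$$q_N=O(\Delta^{1+s/2}),\qquad p_L-\delta(d+e)_L=(\nu_q-\delta\nu_z)_L=O(\Delta^2).$$

Splitting the upper bound in (8) along $L$ and $L^\perp$ now gives $E=O(\Delta^{2+s/2})$.

Let $\hat p=x_N+\delta x_L$, so that $\|\hat p\|\ge\delta\Delta$. We have shown that $p=\hat p+O(\Delta^{1+\beta/2})$ and $h=\langle\hat p,x\rangle+O(\Delta^{2+\beta/2})$. Therefore

$$\Phi(x)=P_C(\hat x)+O(\Delta^{1+\beta/2}),\qquad \hat x=x-\frac{\langle\hat p,x\rangle}{\|\hat p\|^2}\,\hat p .$$

Direct calculation shows that $P_T(\hat x)=\hat x_L+P_K(\hat x_N)$ is the right-hand side of (13).

It remains to compare $P_C(\hat x)$ with $P_T(\hat x)$. Put

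$$\zeta(t)=\max\{\operatorname{dist}(u,t^{-1}C):u\in T,\ \|u\|\le1\}\le1 .$$

As $t\downarrow0$, the sets $t^{-1}C$ increase to a dense subset of $T$. So $\zeta(t)\to0$ by Dini's theorem. Since $C\subset T$ and $\|\hat x\|\le\Delta$,

$$\|P_C(\hat x)-P_T(\hat x)\|^2\le\operatorname{dist}(\hat x,C)^2-\operatorname{dist}(\hat x,T)^2\le3\Delta^2\zeta(\Delta).$$

If $C$ is semialgebraic, so is $\zeta$. A semialgebraic function tending to zero as $t\downarrow0$ is $O(t^a)$ for some $a>0$ [2, Section 2.6]. ∎

We can now compute the convergence factor.

**Theorem 3.2.** *Assume $S=\{\bar x\}$, (A1) and (A2). If $L=\{0\}$, then $R=0$. Otherwise*

$$R=\rho(\chi)=\frac{\chi\sigma^2}{\chi+1-\sigma^2}.$$

*Proof.* Let $U=\{x\in T: x_L\ne0,\ P_K(-x_N)\ne0\}$. By (13), $\Psi^2$ vanishes outside $U$. If $L=\{0\}$ or $\chi=0$, then $U$ is empty and $R=0$. Otherwise define, for $x\in U$,

$$\omega(x)=\frac{\|x_N\|}{\|x_L\|},\qquad b(x)=\frac{\|P_K(-x_N)\|}{\|x_N\|}\in(0,\chi].$$

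We claim that $\Psi(x)\in U$ and

$$\omega(\Psi(x))=\frac{\delta\,b(x)}{\omega(x)},\qquad \frac{\|\Psi(x)_L\|}{\|x_L\|}=\frac{1-\delta}{1+\delta^2/\omega(x)^2},\qquad b(\Psi(x))\ge b(x).\tag{14}$$

The equalities follow from (13). For the inequality, let $u$ and $u'$ be the unit vectors along $x_N$ and $P_K(-x_N)$. Then $\langle-u,u'\rangle=b(x)$, and $\Psi(x)_N$ points along $u'$. Hence $b(\Psi(x))=\|P_K(-u')\|\ge\langle-u',u\rangle=b(x)$.

Writing $\omega=\omega(x)$ and $b=b(x)$, we obtain from (14) and the Cauchy-Schwarz inequality

$$\frac{\|\Psi^2(x)_L\|}{\|x_L\|}=\frac{(1-\delta)^2}{(1+\delta^2/\omega^2)(1+\omega^2/b^2)}\le\frac{(1-\delta)^2}{(1+\delta/b)^2}\le\rho(\chi)^2 .$$

Formula (13) also gives $\|\Psi(x)\|\le2\|x_L\|$. By (12), $\varphi_{2m+1}\le2\rho(\chi)^{2m}$, so $R\le\rho(\chi)$.

For the reverse inequality, choose $x\in U$ with $b(x)=\chi$ and $\omega(x)=\sqrt{\delta\chi}$. By (14), $\Psi$ preserves both values and multiplies the norm by $\rho(\chi)$. Hence $\varphi_m\ge\rho(\chi)^m$ for all $m$. ∎

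The factor $R$ describes arbitrarily long finite runs near the solution. For semialgebraic sets, slow convergence persists along entire sequences.

**Theorem 3.3.** *In addition to the assumptions of Theorem 3.2, let $C$ be semialgebraic, $L\ne\{0\}$ and $\chi>0$.*

*(i) For each $\rho'<\rho(\chi)$, every neighborhood of $\bar x$ contains a nonempty relatively open subset of $C$ whose points, taken as $x^0$, give $\liminf_k\|x^k-\bar x\|^{1/k}\ge\rho'$.*

*(ii) If $K$ contains a line, then $\chi=1$, and $\liminf_k\|x^k-\bar x\|^{1/k}>0$ for all $x^0$ in a set of density one in $C$ at $\bar x$. Density refers to Lebesgue measure on the affine hull of $C$.*

*Proof.* On $U$ define

$$l(x)=\log\frac{\omega(x)}{\sqrt{\delta\chi}},\qquad f(x)=\log\frac{\chi}{b(x)}\ge0 .$$

For $J>0$ let $U_J=\{x\in U:|l(x)|+f(x)<J\}$. This is a nonempty cone, relatively open in $T$. Fix $J$ and $\eta\in(0,1)$, and write $l_k=l(x^k)$, $f_k=f(x^k)$. We claim that if $x^0\in C\cap U_J$ is small enough, then for all $k$

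$$x^k\in U,\qquad f_k\le J+\eta,\qquad |l_k|\le J+3\eta .\tag{15}$$

Suppose that (15) holds up to index $k$. The constants below do not depend on $k$ or $x^0$. For $j\le k$, both components of $x^j$ and both components of $\Psi(x^j)$ have norm at least a constant times $\|x^j\|$. By Lemma 3.1, each component of $x^{j+1}$ thus equals that of $\Psi(x^j)$ up to a relative error $O(\|x^j\|^\mu)$.

Since $\|x^j\|\le\|x^0\|$ is small, (14) gives $\|x_L^{j+1}\|\le(1-\delta/2)\|x_L^j\|$. Consequently $\sum_{j\le k}\|x^j\|^\mu=O(\|x^0\|^\mu)$. Using (14) again, we find that $x^{k+1}\in U$ and

$$f_{j+1}\le f_j+\eta_j,\qquad |l_{j+1}+l_j+f_j|\le\eta_j\qquad(j\le k),$$

where $\eta_j\ge0$ and $\sum_{j\le k}\eta_j\le\eta$ for small $x^0$. In particular, $f_{k+1}\le J+\eta$.

The sequence $f_j$ is the difference of the nonnegative nonincreasing sequences $f_j+\sum_{i=j}^k\eta_i$ and $\sum_{i=j}^k\eta_i$. Hence $|\sum_{j\le k}(-1)^jf_j|\le f_0+2\eta$. Summing the relations for $l_j$ with alternating signs gives

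$$|l_{k+1}|\le|l_0|+f_0+3\eta\le J+3\eta .$$

This proves (15). From (14), (15) and Lemma 3.1 we now obtain

$$\liminf_{k\to\infty}\|x^k\|^{1/k}\ge\liminf_{k\to\infty}\frac{\|x_L^{k+1}\|}{\|x_L^k\|}\ge\frac{1-\delta}{1+(\delta/\chi)\exp(2J+6\eta)}>0 .$$

The cone $U_J$ meets $C$ arbitrarily close to the origin. Taking $J$ and $\eta$ small proves (i).

Suppose that $K$ contains the line spanned by $u\ne0$. Then $\chi=1$, and $U$ contains every $x\in T$ with $x_L\ne0$ and $\langle x,u\rangle\ne0$. So $U$ has full measure in $T$. As $t\downarrow0$, the sets $t^{-1}C$ increase to a convex set of full measure in $T$. Therefore the density of $U_J$ in $C$ at the origin equals the proportion of $T\cap\{\|x\|\le1\}$ occupied by $U_J$. This proportion tends to one as $J\to\infty$, which proves (ii). ∎

For a simple example, take $C=\{x\in\Re^3:\sqrt3\,x_3\ge|x_2|\}$, $F(x)=x+(0,0,1)$ and $\theta=1/2$. Here $L$ is the first coordinate axis, $\chi=1/2$ and $R=1/10$. The pure Josephy-Newton method solves this problem in one step.

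The next result shows that the bound of Theorem 2.4 is sharp on two standard classes of problems.

**Corollary 3.4.** *Let $C$ be a second-order cone of dimension at least three, or a cone of positive semidefinite matrices with the trace inner product. Assume $S=\{\bar x\}$ and (A1), and suppose that $\bar x\ne0$, $F(\bar x)\ne0$ and $\bar x+F(\bar x)\in\operatorname{int}C$. Then $R=\sigma^2/(2-\sigma^2)$, and both conclusions of Theorem 3.3 hold.*

*Proof.* In suitable orthonormal coordinates, the second-order cone is

$$\{(u_1,u_2,u_3)\in\Re\times\Re\times\Re^{n-2}: u_1,u_2\ge0,\ \|u_3\|^2\le2u_1u_2\},$$

with $\bar x$ on the positive $u_1$-axis and $g$ on the positive $u_2$-axis.

In the matrix case, diagonalize $\bar x$ and $g$ simultaneously. Let $u_1$ and $u_2$ be the diagonal blocks of a matrix $u$ corresponding to the ranges of $\bar x$ and $g$, and let $u_3$ be the off-diagonal block. For $u\in C$ we have $\|u_2\|\le\operatorname{tr}u_2$ and $\|u_3\|^2\le\operatorname{tr}u_1\operatorname{tr}u_2$.

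In both cases $G=\{u\in C:u_2=0,\ u_3=0\}$, and these inequalities give (A2). Any perturbation of $\bar x$ of size $t$ in $u_3$ becomes feasible after a perturbation of size $O(t^2)$ in $u_2$. So $K$ contains a line. Both cones are semialgebraic. ∎

No pointed nonpolyhedral cone admits a smaller bound on $R$.

**Theorem 3.5.** *Let $C$ be a pointed closed convex cone which is not polyhedral. Then the supremum of $R$ over the mappings $F(x)=x-a$, $a\in\Re^n$, equals $\sigma^2/(2-\sigma^2)$.*

*Proof.* After a rotation, $C=\{t(u,1):t\ge0,\ u\in B\}$ with $B$ compact and convex. Call $y\in B$ a farthest point if it maximizes over $B$ the distance to some point $o$. Equivalently,

$$2\langle o-y,u-y\rangle\ge\|u-y\|^2\quad\text{for all }u\in B .$$

We use the classical fact that $B$ is the closed convex hull $B'$ of its farthest points. Indeed, if $\max_B\langle w,\cdot\rangle>\max_{B'}\langle w,\cdot\rangle$, then for large $t$ a point of $B$ farthest from $-tw$ lies outside $B'$, which is absurd.

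Since $B$ is not a polytope, it has infinitely many farthest points. Choose distinct ones $y_i\to y_\infty$, with centers $o_i$, such that

$$\frac{y_i-y_\infty}{\|y_i-y_\infty\|}\to w,\qquad \frac{\|y_{i+1}-y_\infty\|}{\|y_i-y_\infty\|}\to0 .$$

The unit vectors from $y_i$ toward $y_{i-1}$ and $y_{i+1}$ then tend to $w$ and $-w$.

For each $i$ put $\bar x=(y_i,1)$, $g=2(o_i-y_i,-\langle o_i-y_i,y_i\rangle)$ and $F(x)=x-\bar x+g$. Then $\langle g,\bar x\rangle=0$ and $\langle g,t(u,1)\rangle\ge t\|u-y_i\|^2$ on $C$. Hence $\bar x$ is the unique solution, $G$ is the ray through $\bar x$, and (A1) and (A2) hold.

The corresponding cone $K$ contains the projections onto $(y_i,1)^\perp$ of the two unit vectors above, extended by a zero last coordinate. These projections converge to opposite nonzero vectors. So $\chi\to1$ as $i\to\infty$, and Theorem 3.2 completes the proof. ∎

## 4 SUPERLINEAR CONVERGENCE ON POLYHEDRA

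Let $C$ now be a polyhedron. Projecting the values of $F$ onto the subspace parallel to $C$ does not change the iterates. We therefore work in the affine hull of $C$, and assume that $C$ has interior points.

Two facets are adjacent if they meet in a face of codimension two. We call $C$ *non-obtuse* if the outer normals of adjacent facets have nonpositive inner products, that is, if no dihedral angle exceeds $\pi/2$. Orthants, boxes and products of standard simplices are examples. By Coxeter's theorem [3], which we do not need in the proofs, bounded non-obtuse polyhedra are orthogonal products of simplices.

The following properties are of a familiar kind (compare [3, 7]).

**Lemma 4.1.** *Let $T=\{u:\langle n_i,u\rangle\le0,\ i\in\mathcal I\}$ be a tangent cone of a non-obtuse polyhedron, where the $n_i$ are the active facet normals.*

*(a) If $\langle n_i,y\rangle\ge0$, then $\langle n_i,P_T(y)\rangle=0$.*

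*(b) If $Q$ is a face of $T$, $u,w\in Q$ and $\nu\in N_Q(w)$, then $P_Q(u+\nu)-u\in N_Q(w)$.*

*Proof.* Within its hyperplane, facet $i$ is defined by the inequalities of the adjacent facets. Moving along $n_i$ preserves these inequalities. So the projection of any point of $C$ onto that hyperplane lies in $C$. Applying this to a point of facet $j$ outside facet $i$ shows that $\langle n_i,n_j\rangle\le0$ for all $i\ne j$.

(a) Write $P_T(y)=y-\sum_jm_jn_j$ with complementary multipliers $m_j\ge0$. If $m_i>0$, the claim is clear. Otherwise $0\ge\langle n_i,P_T(y)\rangle\ge\langle n_i,y\rangle\ge0$.

(b) First let $Q=T$, and write $\nu=\sum_ja_jn_j$ with $a_j\ge0$ supported on the indices active at $w$. With $m_j$ the multipliers of the projection,

$$P_Q(u+\nu)=u+\nu^+-\nu^-,\qquad \nu^\pm=\sum_j\max\{0,\pm(a_j-m_j)\}\,n_j .$$

Complementarity gives $0=\langle\nu^-,u+\nu^+-\nu^-\rangle\le-\|\nu^-\|^2$. Hence $P_Q(u+\nu)-u=\nu^+\in N_Q(w)$.

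Projecting the remaining normals onto $n_i^\perp$ keeps their pairwise inner products nonpositive. By repetition, every face of $T$ is described within its span by normals with this property. The same argument then applies, since the component of $\nu$ orthogonal to that span does not affect the projection. ∎

We also need the reduction lemma [5, Lemma 2E.4]. Let $\bar x=0$, and let $Q=T\cap g^\perp$ be the critical cone. The lemma states that, for all sufficiently small $u$ and $\xi$, one has $-g+\xi\in N_C(u)$ if, and only if, $\xi\in N_Q(u)$.

Under (A1), as $x\to0$, the points $z$ and $q$ tend to zero, while $\nu_z/\lambda$ and $\nu_q/(\delta\lambda)$ tend to $-g$. Thus, for $x$ near the solution,

$$z,q\in Q,\qquad \nu_z+\lambda g\in N_Q(z),\qquad \nu_q+\delta\lambda g\in N_Q(q).\tag{16}$$

The next theorem does not assume strict complementarity.

**Theorem 4.2.** *For a polyhedron $C$ of dimension at least three, the following are equivalent.*

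*(i) $C$ is non-obtuse.*

*(ii) $R=0$ whenever $F'$ is Lipschitz continuous near a solution $\bar x$ and $F'(\bar x)$ is positive definite.*

*(iii) For every mapping $F(x)=x-a$, Algorithm 1 converges R-superlinearly from every starting point.*

*The implication from (i) to (ii) holds in all dimensions.*

*Proof.* Clearly (ii) implies (iii).

Suppose that two adjacent facets, with outer normals $n_1,n_2$, form an angle $\phi>\pi/2$. Take $\bar x$ in the relative interior of their intersection, and let $F(x)=x-\bar x-n_1-n_2$. Then (A1) and (A2) hold, $\dim L=\dim C-2\ge1$, and $K$ is a planar sector of angle $\phi$. So $\chi=-\cos\phi>0$, and Theorem 3.3 shows that (iii) fails.

It remains to derive (ii) from (i). Let $\bar x=0$ and $A=F'(0)$, and choose $\alpha>0$ with $\langle Au,u\rangle\ge\alpha\|u\|^2$ for all $u$. Denote by $w(x)$ the unique solution $w$ of $x-Aw\in N_Q(w)$. The map $w(\cdot)$ is Lipschitz continuous and positively homogeneous.

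We first identify the limiting iteration. By (7) and (11), $\nu_z+\lambda g=x-A(\lambda z)+o(\|x\|)$. So (16) gives $\lambda z=w(x)+o(\|x\|)$, and then

$$q=P_Q(x-\delta Aw(x))+o(\|x\|),\qquad E=-\langle\nu_q+\delta\lambda g,z\rangle=o(\|x\|^2).$$

For $x\in T\setminus\{0\}$ define

$$\hat q=P_Q(x-\delta Aw(x)),\qquad \hat p=x-\hat q,\qquad \hat\tau=\frac{\langle\hat p,x\rangle}{\|\hat p\|^2},\qquad \Psi(x)=P_T(x-\hat\tau\hat p).$$

The sets $C$ and $T$ agree near the origin, so (9) and homogeneity give $\|\hat p\|\ge\delta^2\|x\|/2$. With $\Psi(0)=0$, the map $\Psi$ is continuous and positively homogeneous, and $\Phi(x)=\Psi(x)+o(\|x\|)$. Hence (12) applies.

Next we show that $\Psi$ maps $T$ into $Q$. Write $w=w(x)$. Vectors of $N_Q(w)$ have nonpositive inner products with all of $Q$. Therefore

$$\langle\hat p,\hat q\rangle=\delta\langle Aw,\hat q\rangle\ge\delta\langle x,\hat q\rangle\ge\delta\langle\hat p,\hat q\rangle .$$

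It follows that $\langle\hat p,\hat q\rangle\ge0$, that is, $\hat\tau\ge1$. If $n_i$ is orthogonal to $Q$, then $\langle n_i,x-\hat\tau\hat p\rangle=(1-\hat\tau)\langle n_i,x\rangle\ge0$. By Lemma 4.1(a), $\Psi(x)\in Q$. In particular, $\Psi(x)=P_Q(x-\hat\tau\hat p)$.

Now let $x\in Q\setminus\{0\}$. Since $x-\delta Aw=(1-\delta)x+\delta(x-Aw)$, Lemma 4.1(b) gives $\hat q=(1-\delta)x+\nu_1$ with $\nu_1\in N_Q(w)$. Hence $\hat p=\delta x-\nu_1$ and $\|\hat p\|\ge\delta\|x\|$. The number

$$\kappa=1-\hat\tau\delta=-\langle\hat p,\nu_1\rangle/\|\hat p\|^2$$

satisfies $0\le\kappa\le1-\delta$ and $\delta\kappa\|x\|\le\|\nu_1\|$. With $\kappa'=\kappa/(1-\delta)\le1\le\hat\tau$, we have

$$x-\hat\tau\hat p=\kappa'\hat q+(\hat\tau-\kappa')\nu_1 .$$

A second application of Lemma 4.1(b) gives $\nu_2\in N_Q(w)$ such that

$$\Psi(x)=\kappa'\hat q+\nu_2=\kappa x+\kappa'\nu_1+\nu_2 .$$

The last expression shows that $\Psi(x)-A(\kappa w)\in N_Q(w)\subset N_Q(\kappa w)$. The middle one shows that $\|\Psi(x)\|\le\kappa'\|\hat q\|$, because $\langle\nu_2,\Psi(x)\rangle\le0$. Also, $\langle\nu_1,\hat q\rangle\le0$ implies $\|\hat q\|^2\le(1-\delta)^2\|x\|^2-\|\nu_1\|^2$. Altogether,

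$$w(\Psi(x))=\kappa\,w(x),\qquad \|\Psi(x)\|\le\kappa\exp(-\delta^2\kappa^2/2)\,\|x\| .\tag{17}$$

Thus $\|x\|$ decreases faster than $\|w(x)\|$. However, the two are comparable on $Q$. Indeed, $\langle Aw,w\rangle=\langle x,w\rangle$ and $\|x\|^2\le\langle Aw,x\rangle$ give

$$\alpha\|w(x)\|\le\|x\|\le\|A\|\,\|w(x)\| .$$

Let $x\in Q$ with $\Psi^m(x)\ne0$, and let $\kappa_1,\dots,\kappa_m>0$ be the successive values of $\kappa$. By (17),

$$\frac{\alpha}{\|A\|}\prod_j\kappa_j\le\frac{\|\Psi^m(x)\|}{\|x\|}\le\exp\Big(-\frac{\delta^2}{2}\sum_j\kappa_j^2\Big)\prod_j\kappa_j .$$

Hence $\sum_j\kappa_j^2\le\Gamma:=2\delta^{-2}\log(\|A\|/\alpha)$. By the inequality of arithmetic and geometric means, $\prod_j\kappa_j\le(\Gamma/m)^{m/2}$. One step takes $T$ into $Q$ without increasing the norm, so (12) gives

$$\varphi_{m+1}\le(\Gamma/m)^{m/2}.$$

Therefore $R=0$. ∎

Under strict complementarity the rate improves, and the solution need not be isolated.

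**Proposition 4.3.** *Let $C$ be a non-obtuse polyhedron. Suppose that an infinite sequence generated by Algorithm 1 converges to a point $\bar x$ satisfying (A1) and $-F(\bar x)\in\operatorname{ri}N_C(\bar x)$. Then the convergence has Q-order $1+\beta$.*

*Proof.* Let $\bar x=0$. Here $Q=L$ is the lineality space of $T$. For $x$ near the origin, (16) gives $z,q\in L$ and $\nu_z,\nu_q\in L^\perp$. Hence

$$E=0,\qquad p_N=d_N=x_N,\qquad p_L=\delta(d+e)_L .$$

In particular, $\tau$ minimizes $\|d-tp\|$ over $t\in\Re$.

If $x\in L$, then $\|d-\tau p\|\le\|d-p/\delta\|=\|e_L\|$. If $\tau<1$, then $\langle p,d-p\rangle<0$. Since $d-p=(\delta^{-1}-1)p_L-e_L$, this gives $\|d-p\|^2\le-\langle e,d-p\rangle$, and so $\|d-\tau p\|\le\|e\|$ again.

By Lemma 4.1(a), $x^+\in L$ whenever $x\in L$ or $\tau\ge1$. The remaining case, $x\notin L$ and $\tau\ge1$, thus occurs at most once near the solution. So eventually $\|x^+-z\|\le\|e\|$, and (11) gives $\operatorname{dist}(x^+,S)=O(\Delta^{1+\beta})$. We conclude as in Theorem 2.4. ∎

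## 5 CONCLUDING REMARKS

Under (A1), the linesearch of [15] eventually accepts the full Newton step, and the Newton point is superlinearly close to the solution set. The accuracy is lost in the projection that follows. At a nondegenerate solution, the direction of this projection weights the errors along and across the optimal face in the ratio $1-\sigma^2$ to $1$. It therefore overshoots across the face, and projecting back onto $C$ removes the overshoot in every direction only when $\chi=0$.

None of this contradicts the theorems of [15], whose superlinear variant uses a different direction. It shows that some modification is necessary on second-order and semidefinite cones, and on polyhedra of dimension at least three with an obtuse dihedral angle. Algorithm 2 is such a modification, and it needs no second test.

Two questions remain. We do not know whether the semialgebraic assumption can be removed from Theorem 3.3. We have also not determined the exact factor at degenerate solutions outside the non-obtuse case, where Theorem 2.4 gives only an upper bound.
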